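# Sharp thresholds for identifying a chain of generic transform coders at high rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal that has been compressed several times lies on the lattice of the last transform coder, but in general on none of the earlier ones. We ask whether the earlier coders can be recovered, and from how many vectors. We consider orthonormal coders acting on the same blocks of dimension $N\ge2$. The last coder is known and the $K$ coders before it are unknown and generic. The blocks are independent samples of a regular source whose scale $\sigma$ tends to infinity while the chain stays fixed. We prove that the number, order, transforms and step sizes of the hidden coders can all be recovered, however coarse the later quantizers are. We also determine two exact constants: the hidden coders become detectable at $\alpha_{\rm det}\log\sigma$ vectors, and identifiable to precision $1/\sigma$ at $\alpha_{\rm id}\log\sigma$ vectors. For independent uniformly random coders, with probability close to one, $\alpha_{\rm id}$ lies between constant multiples of $K/\log K$ and $K^3$. For one coder with large, nearly equal steps followed by rounding to integers, the two constants coincide and have a closed form.

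## I. INTRODUCTION

Most images and videos in circulation have passed through a transform coder, and many have passed through several: one in the camera, another in an editor, and others on the platforms that distributed them. Each coder moves the signal onto a lattice determined by its transform and its step sizes. Reading this history from the final signal is a basic task of multimedia forensics.

Much is known when the transform is given. Double quantization produces periodic histograms, which are used to estimate the first quantizer and to locate tampering [3], [4], [5]. Classifiers have been designed to count JPEG compressions [6] and to recognize the first codec of a recompressed video [7]. The number of JPEG compressions that can be detected from histogram features is studied with information-theoretic tools in [8].

Tagliasacchi, Visentini-Scarzanella, Dragotti and Tubaro [1] removed the assumption that the transform is known. They showed that the lattice of a single coder can be found from slightly more than $N$ decoded vectors, and posed cascades of coders as an open problem. They later applied their lattice search to chains of two coders [2]. To our knowledge, it has not been established whether a longer chain of unknown coders is determined by its output, and the exact number of vectors required has not been found even for two coders.

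In this paper we answer both questions at high rate. The coders are orthonormal and share a block partition, the last one is known, and the others are drawn from a law with a bounded, compactly supported density. The blocks are independent, and the scale $\sigma$ of the source grows while the chain stays fixed. We show that the whole chain can be recovered from $O(\log\sigma)$ vectors, with no condition on the relative sizes of the steps. We give the exact constant for identification to precision $1/\sigma$. We also give the exact constant below which the output cannot be distinguished from that of the last coder alone.

The constants have an unexpected dependence on the length of the chain. If later coders are regarded as sources of independent noise, each one attenuates the footprint of the first, which suggests a cost exponential in $K$. We prove that for independent uniformly random coders the cost is $O(K^3)$, with probability close to one. The exponent does not depend on $N$, although the constant does.

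Two ideas are borrowed. The output law is quasi-periodic, which extends the counting argument of [4] and resembles the diffraction of cut-and-project sets [9]. The proof of undetectability uses a truncated second moment, as in work on all-or-nothing transitions [10]. The difficulty specific to chains is that two different chains may share any rational subspace of their frequencies. These subspaces determine both thresholds.

Section II states the problem, and Section III defines the footprint of a chain. Section IV gives the estimator, and Section V proves the threshold theorems. Section VI evaluates the thresholds, and Section VII lists open questions.

## II. PROBLEM STATEMENT

Let $N\ge2$. Logarithms are natural, $e(t)=\exp(2\pi\mathrm i t)$, and $\mathbb T=\mathbb R/\mathbb Z$. A coder with transform $W\in SO(N)$ and steps $\Delta_1,\dots,\Delta_N$ is described by the matrix $F=\mathrm{diag}(\Delta)^{-1}W$. It acts by

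$$Q_F(x)=F^{-1}\mathrm{round}(Fx),\qquad \mathrm{round}(t)=\lfloor t+1/2\rfloor .$$

A *chain* $\theta=(F_1,\dots,F_K)$ of hidden coders is followed by a fixed last coder $F_{K+1}$. Coder $k$ has lattice $\mathcal L_k=F_k^{-1}\mathbb Z^N$, dual lattice $\mathcal L_k^*=F_k^T\mathbb Z^N$, and error cell $\mathcal C_k=F_k^{-1}(-\frac12,\frac12]^N$ of volume $v_k$. The last coder is arbitrary; $F_{K+1}=I$ is rounding to integer pixel values. We regard it as known, since the output lies exactly on its lattice, as in [1]. We write $\|\xi\|_*$ for the distance from $\xi$ to $\mathcal L_{K+1}^*$.

We observe $Y=(y_1,\dots,y_P)$, consisting of independent copies of

$$y=Q_{F_{K+1}}\circ\cdots\circ Q_{F_1}(\sigma x).$$

The source is *regular*: $\mathbb E|x|^2<\infty$, and $x$ has a positive density $f$ with

$$|\log f(x)-\log f(x')|\le C(1+|x|)\,|x-x'|\quad\text{for }|x-x'|\le1. \tag{1}$$

Nondegenerate Gaussian and Laplacian sources are examples. Let $p_\theta$ be the law of $y$, and let $p_0$ be its law when only the last coder is present. The same symbols denote the product laws of $Y$, with expectations $\mathbb E_\theta$ and $\mathbb E_0$.

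Chains of length $K$ form a connected analytic manifold of dimension $d=KN(N+1)/2$. We equip it with Haar measure on the transforms and Lebesgue measure on the steps. The chain is drawn from a known law $\pi$ that allows finitely many lengths and has, for each length, a bounded density with compact support.

The rows of a coder can only be determined up to order and sign. We therefore let $\mathrm{dist}(\theta,\theta')$ be the minimum of $\max_k\|F_k-F_k'\|$ over signed permutations of the rows of each $F'_k$. It is infinite if the lengths differ. The data have magnitude $\sigma$, so precision $o(1/\sigma)$ is what locates the hidden lattice points near the data.

Put $R=\log\sigma$. Limits are taken as $\sigma\to\infty$ with

$$P/R\to\alpha\in(0,\infty).$$

Until Section VI, constants may depend on $N$, $f$, $F_{K+1}$ and the compact set of chains under consideration.

## III. THE FOOTPRINT OF A CHAIN

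Let $n=KN$. From now on $F$ denotes the $n\times N$ matrix obtained by stacking $F_1,\dots,F_K$. Take independent vectors $e_k$ uniform on $\mathcal C_k$, and set $z_k=e_{k+1}+\dots+e_{K+1}$. The vector $(F_1z_1,\dots,F_Kz_K)$ is a block triangular image of $(e_2,\dots,e_{K+1})$. It is thus uniform on a half-open parallelotope $\Pi_\theta$ of volume $v_{K+1}/v_1$. Its reduction $u=(u_1,\dots,u_K)$ modulo one has the density

$$g(u)=g_\theta(u)=\frac{\#\big(\Pi_\theta\cap(u+\mathbb Z^n)\big)}{|\Pi_\theta|},\qquad u\in\mathbb T^n. \tag{2}$$

We call $g$ the *footprint*. It is bounded and piecewise constant. Write $\hat g(m)=\int g(u)e(m\cdot u)\,du$ and $\chi_k(\xi)=\mathbb E\,e(\xi\cdot e_k)$. If $m$ is the coordinate vector that selects a row $\lambda$ of $F_k$, then

$$\hat g(m)=a(\lambda):=\prod_{j=k+1}^{K+1}\chi_j(\lambda). \tag{3}$$

Let $V$ be a subspace of $\mathbb Q^n$. Its real orthogonal complement $V^\perp$ projects to a subtorus of $\mathbb T^n$. For a function $\psi$ on $\mathbb T^n$, let $\psi_V$ be its average over translations by this subtorus. Averaging keeps the Fourier coefficients indexed by $V$ and removes the others. We associate two numbers with $V$:

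- its *information* $D(V)=\int g_V\log g_V$;
- its *number of parameters* $d(V)$, the maximal rank of the differential of $\theta\mapsto MF$, where the rows of $M$ are a basis of $V$.

We write $D=D(\mathbb Q^n)$, and note that $d(\mathbb Q^n)=d$. For $m\ne0$, rotating and scaling one coder moves $F^Tm$ in all $N$ directions. Hence $F^Tm$ has a density, and $d(V)\ge N$ for $V\ne0$. The two thresholds are

$$\alpha_{\rm det}(\theta)=\inf_{V\ne0}\frac{d(V)}{D(V)},\qquad
\alpha_{\rm id}(\theta)=\sup_{V\ne\mathbb Q^n}\frac{d-d(V)}{D-D(V)}. \tag{4}$$

Let $\Gamma=\mathcal L_1^*+\dots+\mathcal L_{K+1}^*$. A chain is *generic* if the following conditions hold.

- **(G1)** The rows of $F_1,\dots,F_{K+1}$ are linearly independent over $\mathbb Q$.
- **(G2)** Two nonzero orthogonal elements of $\Gamma$ either both lie in $\mathcal L_{K+1}^*$, or are combinations of disjoint sets of rows of one hidden coder.
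- **(G3)** $a(\lambda)\ne0$ for every row $\lambda$ of $F$.

*Lemma 3.1:* Almost every chain is generic. For a generic chain,

$$0<\alpha_{\rm det}\le d/D\le\alpha_{\rm id}\le 2d\,/\min_\lambda a(\lambda)^2<\infty. \tag{5}$$

*Proof:* Condition (G1) holds almost everywhere because $F^Tm$ has a density for $m\ne0$. So does (G3), because each $\chi_j$ is a product of sinc functions and vanishes on a null set.

For (G2), fix nonzero integer coefficient vectors for $\lambda,\lambda'\in\Gamma$. The function $\lambda\cdot\lambda'$ is analytic in $\theta$, so we need only consider the case where it vanishes identically. Suppose that $\lambda$ uses a row $tw$ of hidden coder $k$, where $|w|=1$. The coefficient of $t^2$ shows that $\lambda'$ does not use this row. The coefficient of $t$ then gives $w\cdot\lambda'\equiv0$.

The other rows of coder $k$ are orthogonal to $w$. Thus $w$ is always orthogonal to the part of $\lambda'$ that comes from the other coders. Since $w$ can be any unit vector, that part is zero. So $\lambda'$ uses only coder $k$, and none of the rows used by $\lambda$. Exchanging $\lambda$ and $\lambda'$ proves (G2).

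Finally, $D-D(V)$ is the relative entropy of $g$ with respect to $g_V$. A proper subspace $V$ omits some coordinate vector $m$. Pinsker's inequality gives

$$D-D(V)\ge\tfrac12\|g-g_V\|_1^2\ge\tfrac12|\hat g(m)|^2\ge\tfrac12\min_\lambda a(\lambda)^2. \tag{6}$$

Together with $d(V)\ge N$ and $D(V)\le D$, this proves (5). ∎

## IV. AN ALGORITHM FOR CHAIN IDENTIFICATION

The footprint is, up to a small error, the likelihood ratio between the chain and the last coder alone.

*Lemma 4.1:* Uniformly over compact sets of chains and over $y\in\mathcal L_{K+1}$ with $|y|\le\sigma R$,

$$p_\theta(y)=p_0(y)\,g_\theta(Fy)\,(1+O(R/\sigma)).$$

*Proof:* The points of $\mathcal L_1$ that are mapped to $y$ correspond to sequences $x_k\in\mathcal L_k$ with $x_{K+1}=y$ and $x_k-x_{k-1}\in\mathcal C_k$. These conditions say exactly that $(F_k(y-x_k))_{k\le K}$ lies in $\Pi_\theta\cap(Fy+\mathbb Z^n)$. Each such point is the image of a cell of volume $v_1$. By (2), the inputs mapped to $y$ have volume $v_{K+1}g_\theta(Fy)$. Without the hidden coders they have volume $v_{K+1}$. Both sets lie within a bounded distance of $y$, where the density of $\sigma x$ varies by a factor $1+O(R/\sigma)$, by (1). ∎

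Define the *score* $\ell_\theta(Y)=\prod_i g_\theta(Fy_i)$, and let $\mathcal Y$ be the event that $|y_i|\le\sigma R$ for all $i$. One vector violates this bound with probability $O(R^{-2})$. Hence $\mathcal Y$ has probability tending to one, and

$$\sum_y|p_\theta(y)-p_0(y)g_\theta(Fy)|=O(R^{-2}),\qquad p_\theta(Y)=(1+o(1))\,p_0(Y)\ell_\theta(Y)\ \text{ on }\mathcal Y. \tag{7}$$

Up to a fixed factor, the score is $v_1^P$ times the number of ways to explain the data by points of $\mathcal L_1$. It extends the largest-determinant criterion of [1], and it involves neither $f$ nor $\sigma$.

**ALGORITHM 1:** Chain identification

Input: *The observed vectors, a compact set $\mathcal K$ of generic chains, an integer $P'$.*

Output: *A chain $\hat\theta$.*

1) Set aside $P'$ vectors, and let $Y$ consist of the others.
2) For each length $K$ present in $\mathcal K$, draw a candidate $\theta_K$ from the measure proportional to $\ell_\theta(Y)\,\pi(d\theta)$ on the chains of that length in $\mathcal K$. If the measure is zero, take any such chain.
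3) Return a candidate with the largest score on the vectors set aside.

Our concern is the number of vectors. We make no claim of computational efficiency.

## V. ANALYSIS

### A. Identifiability

By (1), $\|\nabla f\|_1<\infty$. Translating $p_0$ by a basis vector $b$ of $\mathcal L_{K+1}$ therefore changes it by $O(1/\sigma)$ in total variation. It follows that $|1-e(\xi\cdot b)|\,|\mathbb E_0e(\xi\cdot y)|=O(1/\sigma)$. Choosing the best $b$ gives

$$|\mathbb E_0\,e(\xi\cdot y)|\le\frac{C}{\sigma\|\xi\|_*}. \tag{8}$$

Write $\hat f(\omega)=\mathbb E\,e(\omega\cdot x)$. The next lemma shows that the characteristic function of the output consists of narrow peaks at the points of $\Gamma$.

*Lemma 5.1:* Let $\theta_\sigma$, with stacked matrix $F_\sigma$, converge to a generic chain $\theta$. Let $\xi_\sigma\in\mathbb R^N$.

(a) Under $p_0$, the law of $F_\sigma y$ modulo one tends to the uniform law.

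(b) If $\sigma\|\xi_\sigma-F_\sigma^Tm\|_*\to\infty$ for every $m\in\mathbb Z^n$, then $\mathbb E_{\theta_\sigma}e(\xi_\sigma\cdot y)\to0$.

(c) If $\xi_\sigma-F_\sigma^Tm-\omega_\sigma/\sigma\in\mathcal L_{K+1}^*$ and $\omega_\sigma\to\omega$, then $\mathbb E_{\theta_\sigma}e(\xi_\sigma\cdot y)\to\hat f(\omega)\hat g_\theta(m)$.

*Proof:* Part (a) follows from (8), (G1) and Weyl's criterion.

The functions $g_{\theta_\sigma}$ are uniformly bounded. They converge uniformly to $g_\theta$ outside any neighborhood of $\partial\Pi_\theta+\mathbb Z^n$. For a trigonometric polynomial $q$, part (a) thus gives $\mathbb E_0|g_{\theta_\sigma}-q|(F_\sigma y)\to\|g_\theta-q\|_1$, which can be made arbitrarily small. By (7), it suffices to consider

$$\mathbb E_0\big[q(F_\sigma y)e(\xi_\sigma\cdot y)\big]=\sum_{m'}\hat q(m')\,\mathbb E_0\,e\big((\xi_\sigma-F_\sigma^Tm')\cdot y\big).$$

In case (b), every term tends to zero by (8). In case (c), the term $m'=m$ tends to $\hat q(m)\hat f(\omega)$, and the others tend to zero by (8) and (G1). ∎

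In particular, for a fixed generic chain and a bounded, almost everywhere continuous function $\psi$, we have the following limits in probability:

$$\frac1P\sum_i\psi(Fy_i)\to\int g\psi,\qquad \frac1P\log\ell_\theta(Y)\to D. \tag{9}$$

The second follows from the first, since $\log g$ is bounded where $g>0$.

*Lemma 5.2:* Let $\theta_\sigma,\theta'_\sigma$ lie in a compact set of generic chains, possibly of different lengths. Along any sequence $\sigma\to\infty$, we have $\|p_{\theta_\sigma}-p_{\theta'_\sigma}\|_1\to0$ for a single vector if and only if $\sigma\,\mathrm{dist}(\theta_\sigma,\theta'_\sigma)\to0$.

*Proof:* We may pass to subsequences, so let $\theta_\sigma\to\theta$ and $\theta_\sigma'\to\theta'$.

Suppose that $\sigma\,\mathrm{dist}\to0$. Relabel the rows, which affects only the convention on the boundary of the parallelotope. Then $F_\sigma y-F'_\sigma y\to0$ in probability. Lemma 5.1(a) gives $\mathbb E_0|g_{\theta_\sigma}(F_\sigma y)-g_{\theta'_\sigma}(F'_\sigma y)|\to0$, and (7) applies.

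Conversely, suppose that the laws approach each other. Let $\lambda_\sigma\to\lambda$ be a row of $F_\sigma$. Under $\theta_\sigma$, and hence under $\theta_\sigma'$, the characteristic function at $\lambda_\sigma$ tends to $a(\lambda)\ne0$. By Lemma 5.1(b) and (c), along a subsequence there are $m'$ and $\omega_\sigma\to\omega$ with

$$\lambda_\sigma-F_\sigma'^{\,T}m'-\omega_\sigma/\sigma\in\mathcal L_{K+1}^*,\qquad a(\lambda)=\hat f(\omega)\,\hat g_{\theta'}(m'). \tag{10}$$

Thus $\Gamma\subset\Gamma'$, and by symmetry $\Gamma=\Gamma'$. Comparing ranks shows that the lengths are equal.

The $N$ rows of $F_k$ are mutually orthogonal elements of $\Gamma'$ outside $\mathcal L_{K+1}^*$. By (G2) for $\theta'$, they are integer multiples of the $N$ rows of one hidden coder of $\theta'$. They belong to a basis of $\Gamma$, so the multipliers are $\pm1$. The two chains therefore consist of the same coders. By (G1), $m'$ in (10) is the signed coordinate vector selecting $\lambda$, and the element of $\mathcal L_{K+1}^*$ is eventually zero.

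Suppose that the orders differ, and let $k$ be the last position at which they do. Then $F_k$ occurs in $\theta'$ before position $k$. For a row $\lambda$ of $F_k$, (3) and (10) give

$$|a(\lambda)|\le|\chi'_k(\lambda)|\,|a(\lambda)|.$$

This is impossible, because the characteristic function of a density has modulus less than one away from the origin. So the orders agree. Now (10) gives $\hat f(\omega)=1$, and hence $\omega=0$. Corresponding rows therefore differ by $o(1/\sigma)$. ∎

Consequently, for a compact set $\mathcal K$ of generic chains and $\epsilon>0$, there is $c>0$ such that, for large $\sigma$,

$$\sum_y\sqrt{p_\theta(y)p_{\theta'}(y)}\le1-c\quad\text{if }\theta,\theta'\in\mathcal K,\ \mathrm{dist}(\theta,\theta')\ge\epsilon/\sigma. \tag{11}$$

### B. Frequencies shared by two chains

In this subsection $\pi$ is supported on one length $K$. Put $B=\exp(\sqrt R)$. This is $\sigma^{o(1)}$, but it exceeds every fixed power of $R$. A *relation* between $\theta$ and $\theta'$ is a nonzero pair $(m,m')$ of integer vectors, with entries of modulus at most $B$, such that

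$$\|F^Tm-F'^{\,T}m'\|_*\le B/\sigma .$$

Let $V(\theta,\theta')$ be the span of the vectors $m$ that occur in relations. It belongs to the family $\mathcal V$ of subspaces spanned by integer vectors with entries bounded by $B$. This family has $\sigma^{o(1)}$ members.

We use two standard facts. First, let a polynomial of degree at most $r$ have a coefficient of modulus at least one. Within a fixed box, its modulus is below $t$ on a set of measure at most $Ct^{1/r}$, where $C$ depends only on $r$ and the box [11]. Second, by Bézout's theorem, the number of nondegenerate solutions of a square polynomial system is at most the product of the degrees.

*Lemma 5.3:* There are subsets $\Theta_\sigma$ of the support of $\pi$, with $\pi(\Theta_\sigma)\to1$, such that:

(a) $\|F^Tm\|_*>B/\sigma$ whenever $\theta\in\Theta_\sigma$ and $0<\|m\|_\infty\le B$;

(b) uniformly over $V\in\mathcal V$ and $\theta'$ in the support,

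$$\pi\{\theta\in\Theta_\sigma:V(\theta,\theta')=V\}\le\sigma^{-d(V)+o(1)}.$$

*Proof:* Cover the support by finitely many charts

$$F_k=\mathrm{diag}(t_k)(I-A_k)(I+A_k)^{-1}W_k^0 .$$

Here $W_k^0$ is a fixed rational rotation, $A_k$ is skew-symmetric, and the coordinates range over a bounded box.

Let $M$ be an integer matrix with independent rows spanning $V\ne0$ and entries bounded by $B$. By analyticity, in each chart the Jacobian of $\theta\mapsto MF$ has a minor of size $d(V)$ that is not identically zero. Choose one. It is a nonzero integer polynomial of bounded degree, divided by a bounded denominator. There are $B^{O(1)}$ matrices $M$. By the first fact, for a large constant $C_1$ all the chosen minors have modulus at least $B^{-C_1}$ outside a set of measure $o(1)$. Discard that set.

Fix the coordinates not involved in the minor, and change variables in the others. The second fact bounds the multiplicity. So the remaining chains for which $MF$ lies in a given ball of radius $\rho$ have measure at most $CB^{C_1}\rho^{d(V)}$.

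If $V(\theta,\theta')=V$, then some such $MF$ lies within $O(B/\sigma)$ of $M'F'+\Lambda$. Here $M'$ has integer entries bounded by $B$, and the rows of $\Lambda$ are points of $\mathcal L_{K+1}^*$ of norm $O(B)$. There are $\sigma^{o(1)}$ triples $(M,M',\Lambda)$, which proves (b). The same bound with one row and $M'=0$ shows that the chains violating (a) have measure $o(1)$. Discard them as well. ∎

*Lemma 5.4:* For $\delta>0$ there are events $T_\theta\subset\mathcal Y$, with $p_\theta(T_\theta)\to1$ uniformly on $\Theta_\sigma$, for which the following holds. Uniformly over $\theta,\theta'\in\Theta_\sigma$, with $V=V(\theta,\theta')$ and $D(V)$ computed for $\theta$,

$$\mathbb E_0[1_{T_\theta}\ell_\theta\ell_{\theta'}]\le
\begin{cases}1+o(1),&V=0,\\ 2\exp\big(P(D(V)+\delta)\big),&V\ne0.\end{cases}$$

*Proof:* Call a family of functions on $\mathbb T^n$ *tame* if its derivatives of each fixed order are bounded by a power of $R$. The absolute values of the Fourier coefficients of a tame function sum to $R^{O(1)}$. Those with $\|m\|_\infty>B$ sum to $R^{O(1)}/B$.

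Let $\psi,\psi'$ be tame, and suppose that $\hat\psi$ vanishes on $V\setminus\{0\}$. Then

$$\mathbb E_0[\psi(Fy)\psi'(F'y)]=\int\psi\int\psi'+o(1/R). \tag{12}$$

To see this, expand both functions in Fourier series. A relation $(m,m')$ has $m\in V$, and $m\ne0$ by Lemma 5.3(a), so its coefficient vanishes. By (8) and the tail bound, all other nonconstant terms contribute $R^{O(1)}/B$ in total. In the same way, every tame $\psi$ satisfies

$$\mathbb E_0\psi(Fy)=\int\psi+o(1/R). \tag{13}$$

Mollify the indicator of the $R^{-2}$-neighborhood of $\Pi_\theta$, divide by $|\Pi_\theta|$, and periodize. This gives a bounded tame function $G\ge g_\theta$ with $\int G=1+O(R^{-2})$. Define $G'$ likewise for $\theta'$. If $V=0$, apply (12) to $G,G'$ and raise the result to the power $P=O(R)$.

For the other case put $\Psi=G+\delta/2$, and define

$$T_\theta=\mathcal Y\cap\Big\{\sum_i\log\Psi_U(Fy_i)\le P(D(U)+\delta)\ \text{ for all }U\in\mathcal V\Big\}.$$

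Averaging does not increase derivative bounds, so the functions $\log\Psi_U$ are uniformly bounded and tame. By (7) and (13), $\mathbb E_0(G-g)(Fy)=o(1)$. Hence

$$\mathbb E_\theta\log\Psi_U(Fy)=\int g_U\log(g_U+\delta/2)+o(1)\le D(U)+\delta/2+o(1).$$

By Hoeffding's inequality, each of the $\sigma^{o(1)}$ conditions fails with probability at most $e^{-cP}$. Thus $p_\theta(T_\theta)\to1$.

On $T_\theta$ we have $\ell_\theta\le e^{P(D(V)+\delta)}\prod_i\psi(Fy_i)$, where $\psi=\Psi/\Psi_V$. This function is tame and satisfies $\psi_V=1$. Applying (12) to $\psi$ and $G'$ completes the proof. ∎

### C. The detection threshold

Put $\Phi(\theta)=\sup_V\big(\alpha D(V)-d(V)\big)$. By (4), for a generic chain,

$$\alpha>\alpha_{\rm det}\iff\Phi>0,\qquad \alpha<\alpha_{\rm id}\iff\Phi>\alpha D-d. \tag{14}$$

*Lemma 5.5:* For $\gamma,\eta>0$ there is a statistic $Z(Y)\ge0$ with $\mathbb E_0Z\le1+o(1)$ and

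$$\Pr\{Z\ge\sigma^{\Phi(\theta)-\gamma}\}\ge1-\eta-o(1).$$

*Proof:* For almost every $\theta$ we can choose a triple $(V,q,U)$ as follows. The function $q$ is a positive trigonometric polynomial with mean one, rational coefficients and spectrum in $V$, such that

$$\alpha\int g\log q-d(V)>\Phi(\theta)-\gamma .$$

It is obtained from a Fejér mean of $g_V$ mixed with a small constant. The set $U$ is a neighborhood of $\theta$, taken from a countable base, whose image under $\theta\mapsto MF$ is covered by $O(\rho^{-d(V)})$ balls of radius $\rho$. It exists by the constant rank theorem. There are countably many triples, so finitely many of them serve a set of chains of probability at least $1-\eta$.

For one triple, choose a set $\mathcal N\subset U\cap\Theta_\sigma$ of at most $\sigma^{d(V)+o(1)}$ chains whose images form a $(\sigma B)^{-1}$-net of the image of $U\cap\Theta_\sigma$. Consider

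$$\frac1{|\mathcal N|}\sum_{\theta'\in\mathcal N}\prod_iq(F'y_i).$$

Its mean under $p_0$ is $1+o(1)$, by (13). The value $q(Fy)$ depends on $\theta$ only through $MF$. On $\mathcal Y$, replacing $\theta$ by its nearest net point changes $\log q(Fy_i)$ by $O(R/B)$. For a chain served by the triple, (9) shows that this one product is $\exp(P\int g\log q+o(P))$. Let $Z$ be the average of these statistics over the finitely many triples. ∎

*Theorem 5.6:* Under the assumptions of Section II:

(a) If $\alpha<\alpha_{\rm det}(\theta)$ for $\pi$-almost every $\theta$, the total variation distance between the law of $Y$ and its law under $p_0$ tends to zero.

(b) There is a test whose false alarm probability under $p_0$ tends to zero, and for which $\Pr\{\alpha>\alpha_{\rm det}(\theta)\text{ and the chain is missed}\}\to0$.

*Proof:* (a) We may treat each length separately. We may also condition on $\alpha\le(1-\gamma)\alpha_{\rm det}(\theta)$, an event whose probability tends to one as $\gamma\to0$. Then $\alpha D(V)-d(V)\le-\gamma$ for every $V\ne0$. Let

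$$\tilde L=\int_{\Theta_\sigma}1_{T_\theta}\ell_\theta\,\pi(d\theta).$$

By (7), $\tilde Lp_0$ differs from the law of $Y$ by $o(1)$ in $\ell^1$. In particular $\mathbb E_0\tilde L\to1$. Lemmas 5.3 and 5.4 give

$$\mathbb E_0\tilde L^2\le1+o(1)+\sigma^{-\gamma+\alpha\delta+o(1)}.$$

For $\delta<\gamma/\alpha$, it follows that $\mathbb E_0(\tilde L-1)^2\to0$.

(b) Report a chain when $Z>R$. Markov's inequality bounds the false alarm probability. By Lemma 5.5, a miss with $\Phi>2\gamma$ has probability at most $\eta+o(1)$. Let $\gamma$ and $\eta$ tend to zero sufficiently slowly, and use (14). ∎

Part (a) also applies to $\pi$ conditioned on any fixed event of positive probability. Below the threshold, the data are therefore asymptotically independent of every fixed property of the chain.

### D. The identification threshold

*Theorem 5.7:* Under the assumptions of Section II:

(a) There is an estimator $\hat\theta$, which is not given $K$, such that for every $\epsilon>0$,

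$$\Pr\{\alpha>\alpha_{\rm id}(\theta),\ \mathrm{dist}(\hat\theta,\theta)>\epsilon/\sigma\}\to0.$$

(b) For every estimator, even one that is given $K$, and every $\rho=\sigma^{-1+o(1)}$,

$$\Pr\{\alpha<\alpha_{\rm id}(\theta),\ \mathrm{dist}(\hat\theta,\theta)\le\rho\}\to0.$$

*Proof of (a):* By Lemma 3.1, there is a compact set $\mathcal K$ of generic chains with probability arbitrarily close to one. Condition $\pi$ on $\mathcal K$ and on the true length $K$. We first study the candidate $\theta'=\theta_K$ of Algorithm 1.

By (7), at a cost $o(1)$ we may regard $\theta'$ as a sample from the exact posterior. Then $(\theta,Y)$ and $(\theta',Y)$ have the same law. With $L=\int\ell_\theta\,\pi(d\theta)$, the joint law on $\mathcal Y$ is

$$(1+o(1))\,\frac{\ell_\theta(Y)\ell_{\theta'}(Y)}{L(Y)}\;p_0(Y)\,\pi(d\theta)\,\pi(d\theta'). \tag{15}$$

*Step 1: the denominator.* We claim that, with probability tending to one,

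$$L\ge\sigma^{-d-o(1)}\,\ell_\theta. \tag{16}$$

Let $r=(\sigma B)^{-1}$. The support is covered by $O(r^{-d})$ sets of diameter $r$. Hence the ball of radius $r$ about $\theta$ has mass at least $r^d/B$, except with probability $O(1/B)$.

The $R^{-2}$-neighborhood of $\partial\Pi_\theta+\mathbb Z^n$ has a tame majorant of integral $O(R^{-2})$. By (7) and (13), with probability tending to one it contains none of the points $Fy_i$. On $\mathcal Y$, moving $\theta$ within the ball moves these points by $O(R/B)$ and the parallelotope by $O(r)$. The counts in (2) do not change, so the score changes by a factor $1+o(1)$. This proves (16).

Discarding events of probability $o(1)$, we now assume the following for both $\theta$ and $\theta'$: membership in $\Theta_\sigma$, the event of Lemma 5.4, inequality (16), and the bound $\ell_\theta\ge e^{P(D-\delta)}$ from (9).

*Step 2: proper subspaces.* By (6), every chain with $\alpha>\alpha_{\rm id}$ satisfies, for some $\gamma>0$,

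$$\alpha(D-D(V))\ge d-d(V)+\gamma\quad\text{for all }V\ne\mathbb Q^n.$$

It suffices to consider the chains $\theta$ that satisfy this for a fixed $\gamma$. Suppose that $V(\theta,\theta')=V$ is proper. By (16) and Lemma 5.4, the sum over $Y$ of the density in (15) is at most

$$\sigma^{\,d-\alpha(D-D(V))+2\alpha\delta+o(1)}\le\sigma^{\,d(V)-\gamma+2\alpha\delta+o(1)}.$$

By Lemma 5.3, all proper subspaces together have probability at most $\sigma^{-\gamma+2\alpha\delta+o(1)}$. This tends to zero for small $\delta$.

*Step 3: the full space.* The remaining pairs have $V(\theta,\theta')=\mathbb Q^n$. Their $\pi\otimes\pi$ measure is at most $\sigma^{-d+o(1)}$. Applying (16) to both chains gives $L\ge\sigma^{-d-o(1)}\sqrt{\ell_\theta\ell_{\theta'}}$. By (7), (11) and (15), the pairs at distance at least $\epsilon/\sigma$ have probability at most $\sigma^{o(1)}(1-c)^P$. This also tends to zero.

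*Step 4: the length.* We have shown that $\sigma\,\mathrm{dist}(\theta_K,\theta)\to0$ in probability on the event $\alpha>\alpha_{\rm id}(\theta)$. By Lemma 5.2, for fixed $P'$ the vectors set aside may be regarded as drawn from $p_{\theta_K}$, at a cost $o(1)$. Every other candidate lies in $\mathcal K$ at infinite distance from $\theta_K$. By (7), (11) and the Bhattacharyya bound, it scores at least as high with probability at most $2(1-c)^{P'}+o(1)$. Letting $P'\to\infty$ and $\pi(\mathcal K)\to1$ sufficiently slowly proves (a).

*Proof of (b):* Fix the length. By (14), it suffices to consider chains with $\Phi\ge\alpha D-d+3\gamma$ for a fixed $\gamma>0$. By (9) and Lemma 5.5, outside an event of probability $\eta+o(1)$ these chains satisfy $Y\in\mathcal Y$ and

$$\ell_\theta\le\sigma^{\alpha D+\gamma}\le\sigma^{d-\gamma}Z.$$

By (7), the probability that this holds and the estimator succeeds is at most

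$$2\sigma^{d-\gamma}\,\mathbb E_0\big[Z\cdot\pi\{\theta:\mathrm{dist}(\hat\theta,\theta)\le\rho\}\big]\le C\sigma^{d-\gamma}\rho^d\to0.$$

Since $\eta$ is arbitrary, (b) follows. ∎

## VI. EVALUATION OF THE THRESHOLDS

The quantities in (4) do not involve $\sigma$ or the source. We now evaluate them in two cases. We write $H$ for differential entropy on a torus, so that $D-D(V)=H(g_V)-H(g)$.

### A. A coder followed by pixel rounding

*Theorem 6.1:* Let $K=1$ and $F_2=I$. Suppose that the hidden steps satisfy $\sqrt N<\Delta_1\le\dots\le\Delta_N$ and

$$\sum_{i\le s}\log\Delta_i-\frac12\log\binom Ns\ \ge\ \frac{s(s+1)}{N(N+1)}\sum_{i\le N}\log\Delta_i,\qquad 1\le s<N. \tag{17}$$

Then, for every transform,

$$\alpha_{\rm det}=\alpha_{\rm id}=\frac{N(N+1)}{2\sum_i\log\Delta_i}.$$

The hypotheses hold whenever the steps are sufficiently close to a common value $\Delta>2\sqrt N$.

*Proof:* Since $\Delta_i>\sqrt N$, the parallelotope lies inside $(-\frac12,\frac12)^N$. Hence $D=\sum_i\log\Delta_i$. Let $V$ have codimension $s$, with $1\le s<N$. Choose a set $J$ of $s$ coordinates whose unit vectors span a complement of $V$.

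Let $t$ be uniform on the subtorus defined by $V^\perp$, independently of $u$. Then $(u+t)_J$ is uniform. The chain rule and conditioning on $t$ give $H(g_V)\ge H(u_{J^c}\mid u_J)$. Therefore $D-D(V)\ge-H(u_J)$. The image of the unit cube under the rows $W_J$ has volume $\sum_{|I|=s}|\det W_{J,I}|$. This is at most $\binom Ns^{1/2}$, by the Cauchy–Binet formula and the Cauchy–Schwarz inequality. Bounding the entropy by the logarithm of the volume of the support shows that $D-D(V)$ is at least the left side of (17).

Next consider the differential of $\theta\mapsto MF$ at $F=I$. A tangent vector is $\Lambda+A$, with $\Lambda$ diagonal and $A$ skew-symmetric. It lies in the kernel when $Am=\Lambda m$ for all $m\in V$, which forces $m^T\Lambda m=0$. For each $i\notin J$, the space $V$ contains the $i$-th unit vector plus a vector supported on $J$. So the $s$ entries of $\Lambda$ indexed by $J$ determine the others. The matrix $A$ is then fixed on $V$ and has at most $s(s-1)/2$ free parameters. Thus $d-d(V)\le s(s+1)/2$.

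By (17), $(D-D(V))/D\ge(d-d(V))/d$ for every $V$. Both thresholds therefore equal $d/D$.

For the last assertion, write

$$\log\binom Ns=\sum_{i\le s}\ \sum_{j\le N-s}\log\frac{i+j}{i+j-1}.$$

The summand is convex in $i+j$, whose distribution on $\{2,\dots,N\}$ is symmetric and unimodal. Its average is thus at most its average under the uniform distribution, namely $(\log N)/(N-1)$. For equal steps, (17) is therefore strict when $\log\Delta>\frac12\log N+(\log N)/(N-1)$. This holds for $\Delta>2\sqrt N$, and continuity completes the proof. ∎

In this case the transition is all-or-nothing. For nearly equal steps, the coder is undetectable below about $(N+1)\log\sigma/(2\log\Delta)$ vectors and fully identifiable above that number.

### B. Long chains

For the first coder, the amplitude (3) is a product of $K$ factors of modulus less than one. The upper bound in (5) is accordingly very weak for long chains. A much better bound follows from the fact that the counts in (2) are integers of moderate size.

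*Theorem 6.2:* Fix $N\ge2$, the last coder, $0<\Delta_-<\Delta_+$ and $\eta>0$. Let the hidden transforms be Haar distributed and the steps uniform on $[\Delta_-,\Delta_+]$, all independently. There is a constant $C$, independent of $K$, such that for every $K\ge2$, with probability at least $1-\eta$,

$$\frac{K}{C\log K}\le\alpha_{\rm id}(\theta)\le CK^3 .$$

*Proof:* In this proof no constant depends on $K$. For every measurable $\psi\ge0$,

$$\mathbb E\sum_{w\in\mathcal L_k\setminus\{0\}}\psi(w)\le C\int\psi,\qquad \mathbb E\sum_{w\in\mathcal L_k^*\setminus\{0\}}\psi(w)\le C\int\psi. \tag{18}$$

Indeed, the point with coefficient vector $m\ne0$ has a rotation-invariant law, and its length is comparable to $|m|$. Conditioning on all steps except the one attached to the largest $|m_i|$ shows that this length has density $O(1/|m|)$. The point therefore has density $O(|m|^{-N})$, supported at radii comparable to $|m|$. The sum of these densities is bounded.

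*Step 1: the size of a preimage.* Let $g_k$ be the density of $(u_k,\dots,u_K)$, with $g_{K+1}=1$. Write $u_{>k}=(u_{k+1},\dots,u_K)$, and let $\mathbb E_u$ denote expectation over $u$ for a fixed chain.

Given $u_{>k}$, the tuple $(z_{k+1},\dots,z_K)$ is uniform over the finitely many possibilities counted in (2). These have distinct first entries, because $z_j$ and $u_{j+1}$ determine $z_{j+1}$. So $z_k$ is conditionally uniform on a set $S=S_k$ that is a union of cells from a translate of the tiling of coder $k+1$. Its volume is

$$|S|=v_{K+1}\,g_{k+1}(u_{>k}).$$

The law of $S$ does not depend on $F_k$. The conditional density of $u_k$ is

$$\varphi(u)=v_k\,\nu(u)/|S|,\qquad \nu(u)=\#\big(S\cap F_k^{-1}(u+\mathbb Z^N)\big).$$

Let $\chi_S$ be the characteristic function of the uniform law on $S$. Then $\int\varphi^2=\sum_{w\in\mathcal L_k^*}|\chi_S(w)|^2$. By (18) and Plancherel's theorem, its average over $F_k$ is at most $1+C/|S|$. Since $\int g_k^2=\mathbb E_u[g_{k+1}\int\varphi^2]$, we obtain $\mathbb E\int g_k^2\le\mathbb E\int g_{k+1}^2+C$. Thus, with probability at least $1-\eta/2$,

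$$\int g^2\le CK. \tag{19}$$

On this event $D\le\log\int g^2\le\log(CK)$, and the lower bound follows from $\alpha_{\rm id}\ge d/D$. Moreover, $\mathbb E_u|S_k|=v_{K+1}\int g_{k+1}^2\le v_{K+1}\int g^2$. Hence, for every $k$, we have $|S_k|\le CK$ with probability at least $1/2$ over $u$.

*Step 2: reduction to one coder.* For $h\in\mathbb Z^N\setminus\{0\}$ and an independent $t$ uniform on $[0,1]$, put

$$J_k(h)=H(u_k+th\mid u_{>k})-H(u_k\mid u_{>k}).$$

Let $V$ be proper. Let $I$ be the set of indices $k$ for which $V^\perp$ contains an integer vector $h^{(k)}$ whose last nonzero block, denoted $h_k$, is block $k$. Then $\dim V^\perp\le N|I|$. Since $F$ is determined by the values of $F^T$ on $V$ and on $V^\perp$,

$$d-d(V)\le N\dim V^\perp\le N^2|I|.$$

Take independent uniform variables $t_k$. Further averaging can only increase entropy, so $H(g_V)\ge H(u+\sum_{k\in I}t_kh^{(k)})$. Expand this entropy by the chain rule, starting from the last block, and in the term for block $k$ condition also on the $t_j$ with $j>k$. This gives $D-D(V)\ge\sum_{k\in I}J_k(h_k)$. Therefore

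$$\alpha_{\rm id}\le N^2\big/\inf_{k,h}J_k(h). \tag{20}$$

*Step 3: moving one lattice point across the boundary.* Use the axes of coder $k+1$. Let $b_i\ge2$ be the number of cell faces normal to axis $i$ that separate $S$ from its complement. For a small $\tau>0$, set

$$E=\prod_i[-\tau/b_i,\tau/b_i],\qquad A=\partial S+E.$$

Each face normal to axis $i$ contributes volume $O(\tau/b_i)$ to $A$, so $|A|\le C\tau$. Define

$$\beta_k=v_k^{-1}\sum_{w\in\mathcal L_k\setminus\{0\}}|A\cap(A+w)|.$$

This is the mean number of ordered pairs of distinct points in $A$ from a uniformly shifted copy of $\mathcal L_k$. The set $A$ does not depend on $F_k$. By (18), the average of $\beta_k$ over $F_k$ is at most $C|A|^2\le C\tau^2$. Hence, with probability at least $1-\eta/2$,

$$\sum_k\mathbb E_u\beta_k\le CK\tau^2. \tag{21}$$

Given $h$ and $S$, choose $t_0$ so that $s=t_0F_k^{-1}h$ lies on the boundary of $E$. Let $A_s\subset A$ be the set of points $x$ for which exactly one of $x$ and $x+s$ belongs to $S$. For some $i$ we have $|s_i|=\tau/b_i$. The central part of each of the $b_i$ corresponding faces contributes to $A_s$ a slab of volume at least $c\tau/b_i$. These slabs are disjoint for small $\tau$, so $|A_s|\ge c\tau$.

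Let $X(u)$ count the points of $F_k^{-1}(u+\mathbb Z^N)$ in $A_s$. If $X(u)=1$, then $\nu(u)$ and $\nu(u+t_0h)$ differ by one. Since $1_{\{X=1\}}\ge X-X(X-1)$, this happens on a set of measure at least $c\tau-\beta_k$. Also $\nu\le C|S|$, because each cell contains boundedly many lattice points.

Let $\bar\varphi$ be the average of $\varphi$ along the circle $\{th\}$. Relative entropy dominates squared Hellinger distance, and $\bar\varphi$ is invariant along the circle. Therefore

$$\int\varphi\log\frac{\varphi}{\bar\varphi}\ \ge\ \frac14\int\Big(\sqrt{\varphi(u+t_0h)}-\sqrt{\varphi(u)}\Big)^2du\ \ge\ \frac{c\,(c\tau-\beta_k)_+}{|S|^2}.$$

The expectation of the left side over $u_{>k}$ is $J_k(h)$. When (19) and (21) hold, we conclude that for all $k$ and $h$,

$$J_k(h)\ge cK^{-2}\big(c\tau/2-CK\tau^2\big).$$

Take $\tau=c'/K$ with $c'$ small. Then $J_k(h)\ge cK^{-3}$, and (20) gives the upper bound. ∎

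## VII. CONCLUSIONS

We have shown that, at high rate, the output of a generic chain of orthonormal transform coders with a known last stage determines the whole chain. The numbers of vectors needed for detection and for identification to precision $1/\sigma$ are proportional to $\log\sigma$, with the exact constants (4). For uniformly random chains, the identification constant grows only polynomially with the number of stages.

Several questions remain open. The exponent in Theorem 6.2 lies between one and three, and we have not determined it. Between the two thresholds, estimates much coarser than $1/\sigma$ may be possible, and Theorem 5.7(b) does not exclude them. Our limit is taken for a fixed chain, so the results do not say how large $\sigma$ must be for given $N$ and $K$. Chains that reuse one transform, such as aligned double JPEG compression, are not generic and need a separate analysis. Finally, we do not know whether an efficient algorithm can approach the thresholds.
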